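# The Lifetime of a Coreset in Mean Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thinned mean-field Langevin dynamics moves $N$ particles in the force field of a coreset of $M$ of them, and rebuilds the coreset at every iteration. We ask how long one coreset can be kept. A coreset chosen from the past can decay to Monte Carlo accuracy within one unit of time. We prove that the population nevertheless contains coresets that stay within $\tilde{\mathcal O}(\sqrt\tau/M)$ of the mean-field limit for a time $\tau$, for $\tau$ almost as large as $M$. No convexity or stability is assumed, and a single convex problem shows that the rate is optimal up to logarithms. At accuracy $N^{-1/2}$, the worst-case lifetime of the best coreset is therefore $\tilde\Theta(M^2/N)$. The proof is non-constructive. It uses the Kahn–Kalai theorem to show that selecting particles can reproduce the effect of weak feedback control.

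## 1 Introduction

Mean-field Langevin dynamics (MFLD) minimizes an entropy-regularized functional of a probability measure by simulating $N$ interacting particles. Chen et al. (2026) proposed `KT-MFLD`, in which forces are computed from a coreset of $M\approx\sqrt N$ particles. Kernel thinning makes the force error $\tilde{\mathcal O}(1/M)$, whereas random subsampling gives $M^{-1/2}$. Each coreset is discarded after one step.

How often must the coreset really be replaced? While it is held fixed, its members interact only with each other. The question is thus how long a subsystem of $M$ particles, driven by its own noise, can stay much closer to the mean-field limit than a typical subsystem does. For a two-layer network, a coreset that lasts for the whole run is a winning ticket in the sense of Frankle and Carbin (2019).

The natural approach is to thin whole trajectories of the full system. However, deleting particles changes the trajectories of those that remain. Grönwall's inequality bounds this change only up to a factor $e^{C\tau}$, so the guarantee is lost at times of order $\log M$.

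We show that the true cost of holding a coreset for time $\tau$ is a factor $\sqrt\tau$. Theorem 3.3 gives the upper bound, and Theorem 3.4 gives a matching lower bound that covers every selection rule. In the parameter regime of Chen et al., one coreset of size $\tilde{\mathcal O}(\sqrt N)$ suffices for the entire run.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $\mu(f)=\int f\,d\mu$, and $[v]_a$ for the projection of $v$ onto the centered ball of radius $a$. Constants $c,C>0$ depend only on $d,\sigma,\zeta$ and the constants in the assumptions. A tilde hides logarithmic factors.

## 2 Background

**Mean-Field Langevin Dynamics.** For the objectives studied by Chen et al., the interaction force on $\mathbb R^d$ is
$$b[\mu](x)=\mathbb E_{u\sim\rho}\big[R_1'\big(\mu(q_1(u,\cdot))\big)\nabla_2q_1(u,x)\big]+\mu\big(\nabla_1q_2(x,\cdot)\big).$$
Fix $\sigma,\zeta>0$ and a step size $\gamma\le\min\{1,1/(2\zeta)\}$. The *mean-field chain* is
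$$Y_{t+1}=Y_t-\gamma\{b[\mu_t](Y_t)+\zeta Y_t\}+\sqrt{2\sigma\gamma}\,\xi_t,\qquad \mu_t=\mathrm{Law}(Y_t),\tag{1}$$
with independent standard Gaussian $\xi_t$. For convex objectives, $\mu_t$ converges to the minimizer up to discretization error (Nitanda et al., 2022). We measure errors against $\mu_t$.

**Kernel Thinning.** Kernel thinning selects $M$ points from a given set with integration error $\tilde{\mathcal O}(1/M)$ for each fixed function in a reproducing kernel Hilbert space (RKHS) (Dwivedi and Mackey, 2024; Shetty et al., 2022). Our Lemma A.3 adapts the underlying self-balancing walk of Alweiss et al. (2021). As in the online thinning of Dwivedi et al. (2019), it changes the law of each sample only slightly.

**Lottery Tickets.** Ye et al. (2020) prune a trained two-layer network to $M$ neurons with loss $\mathcal O(M^{-2})$ under an interior-point condition. Their guarantee does not concern retraining from the initialization. Wang et al. (2025) reproduce a fixed smooth training map with polylogarithmically many reweighted neurons. Our particles have equal weights, receive independent noise at every step, and run for a time that grows with $M$. Kumar et al. (2024) use the information content of a mask to limit pruning. Our lower bound also counts masks.

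**Designed Noise.** One can reduce fluctuations by coupling the noises of different particles (Farell, 2026). With quasi-Monte Carlo inputs, Ben Rached et al. (2024) obtain error $M^{-1+o(1)}$ for McKean–Vlasov equations, with constants that depend on the number of steps. In our setting the noises are independent and given, and only the subset can be chosen.

**Thresholds.** An increasing family $\mathcal U$ of subsets of a finite set is *$q$-small* if there is a family $\mathcal G$ with $\sum_{G\in\mathcal G}q^{|G|}\le1/2$ such that every member of $\mathcal U$ contains a member of $\mathcal G$.

**Theorem 2.1** (Park and Pham, 2024, Theorem 1.1). *There is a universal $K_0$ with the following property. Let $\mathcal U$ be a nontrivial increasing family whose minimal members have size at most $M$, where $M\ge2$. If $\mathcal U$ is not $q$-small, then a random set containing each element independently with probability at least $K_0q\log M$ lies in $\mathcal U$ with probability at least $1/2$.*

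## 3 Holding a Coreset

Split $T=KH$ iterations into $K$ *epochs* of $H$ iterations each, and call $\tau=\gamma H$ the *holding time*. A *schedule* is a sequence $S_1,\dots,S_K$ of $M$-element subsets of $\{1,\dots,N\}$. For $(j-1)H\le t<jH$, all particles follow
$$x^i_{t+1}=x^i_t-\gamma\{b[\bar\mu_t](x^i_t)+\zeta x^i_t\}+\sqrt{2\sigma\gamma}\,\xi^i_t,\qquad \bar\mu_t=\frac1M\sum_{i\in S_j}\delta_{x^i_t}.\tag{2}$$
The initial points $x_0^i\sim\mu_0$ and the Gaussians $\xi^i_t$ are independent. `KT-MFLD` has $H=1$.

**Assumption 3.1.** The functions $q_1$, $\nabla_2q_1$ and $\nabla_1q_2$ are bounded. The functions $R_1'$, $\nabla_2q_1(u,\cdot)$ and $\nabla_1q_2(\cdot,y)$ are Lipschitz, uniformly in $u$ and $y$.

**Assumption 3.2.** The functions $q_1(u,\cdot)$ and the coordinates of $\nabla_1q_2(x,\cdot)$ form a bounded subset of the RKHS $\mathcal H$ of a bounded kernel $k$. The feature map $\phi(x)=k(x,\cdot)$ is Lipschitz, and $\mu_0$ is sub-Gaussian.

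Relative to Chen et al., we drop convexity and add the last sentence. The feature map is Lipschitz for Gaussian kernels, for Matérn kernels of order at least $5/2$, and for their neural-network kernel.

Fix $r\ge1$ and a finite set $\mathcal F$ of observables in the unit ball of $\mathcal H$. For a signed measure $\Delta$, let
$$\|\Delta\|_*=\max\Big\{\big(\mathbb E_u|\Delta(q_1(u,\cdot))|^2\big)^{1/2},\ \sup_{|x|\le r}|\Delta(\nabla_1q_2(x,\cdot))|,\ \max_{f\in\mathcal F}|\Delta(f)|\Big\}.$$
The first term is the $L^2$ error of a network's output. The seminorm also controls the force error, through which thinning enters the analysis of `KT-MFLD`:
$$\sup_{|x|\le r}|b[\mu](x)-b[\nu](x)|\le C\|\mu-\nu\|_*.\tag{3}$$

**Theorem 3.3 (Long-lived coresets exist).** *Suppose Assumptions 3.1 and 3.2 hold. Let $\delta\in(0,1)$ and $\Lambda=\log(3NTr(1+|\mathcal F|)/\delta)$. Suppose that*
$$N\ge CM\Lambda^2\qquad\text{and}\qquad C\Lambda\le\tau\le M/(C\Lambda^5).$$
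*Then, with probability at least $1-\delta$, there is a schedule for which*
$$\max_{t<T}\|\bar\mu_t-\mu_t\|_*\le C\Lambda^4\,\frac{\sqrt\tau}{M}.$$
*The set $S_j$ depends only on the initial points and the noise up to the end of epoch $j$. If $K=1$, the condition $\tau\ge C\Lambda$ may be replaced by $\tau\ge1$.*

For the converse, take $d=1$, $q_1=0$, $R_1=0$ and
$$q_2(x,y)=k(x,y)=\sum_{l\ge1}\frac{\cos(\omega_l(x-y))}{l^2\omega_l^2},\qquad\omega_l=2^l\pi.\tag{4}$$
This kernel is positive definite and has bounded continuous second derivatives. The objective is therefore convex, and both assumptions hold for any sub-Gaussian $\mu_0$. Write $\mathcal E_t=\sup_{|x|\le1}|b[\bar\mu_t](x)-b[\mu_t](x)|$.

**Theorem 3.4 (Coresets expire).** *Consider (4) with any $\sigma,\zeta>0$, and let $\gamma\le c$ and $\tau\ge1$.*

*(i) Suppose each $S_j$ is chosen without seeing the noise of epoch $j$ or later. Then $\mathbb P(\mathcal E_t^2\ge c/M)\ge c$ whenever $t$ is at least $1/\gamma$ iterations after the last rebuild.*

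*(ii) Suppose $H\ge CM\log(eN/M)$. With probability at least $1-e^{-KM}$, every schedule has at least $cT$ iterations at which*
$$\mathcal E_t^2\ge\frac{c}{\log^5(2N)}\min\Big\{\frac{\tau}{M^2},\frac1M\Big\}.$$

The condition on $H$ holds automatically when $\gamma\le c/N$. The two theorems have the following consequences.

* **Lifetime.** Let $M$ lie between $\sqrt N$ and $N$, a polylogarithmic factor away from each. Force error $N^{-1/2}$ is attainable with holding time $\tilde\Omega(M^2/N)$. For (4) with $\gamma\le c/N$, it is not attainable beyond $\tilde{\mathcal O}(M^2/N)$.
* **Thinning once.** Chen et al. reach squared error $\tilde{\mathcal O}(1/N)$ with $\gamma\asymp1/N$ and $T\asymp N\log N$. Taking $K=1$ replaces their $T$ coresets by one coreset of size $\tilde{\mathcal O}(\sqrt N)$ with force error $N^{-1/2}$. It evolves without the other particles.
* **Deletion improves accuracy.** Taking $K=1$ and $M\asymp N/\Lambda^2$ gives an isolated subsystem with error $\tilde{\mathcal O}(\sqrt\tau/N)$. This is below the Monte Carlo rate of the full system until $\tau$ is almost $N$.

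The upper bound is proved by first allowing ourselves to steer $M$ particles. We tilt the law of each particle's noise by about $\tau^{-1/2}$ per unit of time. This reduces fluctuations to $\sqrt\tau/M$ and cancels their feedback on the drift. The squared tilts sum to $\mathcal O(1)$ per particle, so the steered noises remain plausible as independent samples. Theorem 2.1 then shows that $\mathcal O(M\log M)$ unsteered particles contain a subset that does as well.

## 4 Conclusions, Limitations & Future Work

The best coreset of size $M$ has worst-case error $\tilde\Theta(\sqrt\tau/M)$ over a holding time $\tau$, until this reaches the Monte Carlo rate.

The result concerns existence and does not give a faster algorithm. Knowledge of the future noise is necessary by Theorem 3.4(i), and our selection rule is an exhaustive search. Selection also biases the noise of the chosen particles, so we bound forces and observables and make no claim about the joint law of the particles. We leave open whether such coresets can be found in polynomial time, and whether smoother kernels than (4) allow a better trade-off for $1\ll\tau\ll M$.

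# Supplementary Material

## A Proofs

Section A.1 deduces Theorem 3.3 from two propositions, which are proved in Sections A.2 and A.3. Section A.4 proves Theorem 3.4, and Section A.5 contains two auxiliary lemmas.

**Additional Notation.** For the upper bound, replace $r$ by $\max\{r,M\}$, which at most doubles $\Lambda$. Set
$$p=C_0\Lambda,\qquad \eta=\frac{c_0}{p\sqrt\tau},\qquad\alpha=\sqrt\sigma\,\eta,$$
where $C_0$ is large depending on $d$, and $c_0\le1/2$ is a small absolute constant. A *block* consists of $n=2^J$ iterations, where $1\le\gamma n<2$. Since $1/\gamma\le T$, we have $J+2\le Cp$.

The assumptions give (3), a uniform bound $|b[\mu](x)|\le C_b$, and
$$|b[\mu](x)-b[\nu](y)|\le C\big(|x-y|+W_1(\mu,\nu)\big),\qquad\|\mu-\nu\|_*\le C\sup_{\|f\|_{\mathcal H}\le1}|(\mu-\nu)(f)|\le CW_1(\mu,\nu).$$

A *seed* is an initial point together with a noise sequence. If $y_{t+1}=(1-\gamma\zeta)y_t-\gamma v_t+\sqrt{2\sigma\gamma}\,\xi_t$ with $|v_t|\le C_b$, then
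$$|y_t-(1-\gamma\zeta)^ty_0-U_t|\le C_b/\zeta,\qquad U_t=\sqrt{2\sigma\gamma}\sum_{s<t}(1-\gamma\zeta)^{t-1-s}\xi_s.\tag{A.1}$$
For standard Gaussian noise, $U_t$ is Gaussian with covariance at most $(2\sigma/\zeta)I$. Hence the laws $\mu_t$ are uniformly sub-Gaussian.

Call a seed *confined* if $|y_0|+\max_t|U_t|+C_b/\zeta\le R$. Its trajectory then stays in the ball of radius $R$ under any force bounded by $C_b$. Choose $R=C\sqrt p$ so that a seed with $y_0\sim\mu_s$ and at most $3T$ steps is confined with probability at least $1-e^{-2p}$. The hypotheses of Theorem 3.3 give $R\le M\le r$.

We also use the discrete Girsanov formula. Let $\xi_t=\tilde\xi_t+\theta_t$, where the $\tilde\xi_t$ are independent standard Gaussians, $\theta_t$ is determined by the past, and $\sum_t|\theta_t|^2\le a^2$. Put $Z=\sum_t\langle\theta_t,\xi_t\rangle$. Then, with respect to the standard Gaussian law,
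$$\xi\text{ has density }e^{Z-\frac12\sum_t|\theta_t|^2},\qquad\text{and}\qquad\mathbb E\,e^{uZ}\le e^{u^2a^2/2}\ \text{ for all }u\in\mathbb R.\tag{A.2}$$

### A.1 Proof of Theorem 3.3

The first proposition turns a change of measure into a choice of subset. Its hypothesis is a continuous analogue of the spread condition of Frankston et al. (2021).

**Proposition A.1 (Selection).** *Let $\mathsf P$ be a nonatomic law on a Euclidean space $\Omega$. Let $M\ge2$ and $p\ge\max\{4,2\log M\}$, and let $A\subset\Omega^M$ be open. Suppose a law $\mathsf Q$ on $\Omega^M$ satisfies $\mathsf Q(A)\ge1/2$ and*
$$\mathsf Q\big((s_i)_{i\in I}\in G\big)\le e^{2|I|}\,\mathsf P^{\otimes I}(G)^{1-2/p}\tag{A.3}$$
*for all $I\subset\{1,\dots,M\}$ and all Borel $G$. Then $N_1$ independent samples from $\mathsf P$ include $M$ that form a tuple in $A$, with probability at least $1-2\exp(-cN_1/(M\log M))$.*

The second proposition constructs the change of measure. Let $\mathsf P=\mu_0\otimes\mathcal N(0,I)^{\otimes H}$. Given $M$ seeds, let $X^1,\dots,X^M$ solve (2) with all $M$ particles in the coreset, and let $\hat\mu_t$ be their empirical measure. Define
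$$A=\Big\{\max_{t\le H}\|\hat\mu_t-\mu_t\|_*<\varepsilon\Big\},\qquad\varepsilon=C_1p^4\sqrt\tau/M.$$
This set of seed tuples is open and invariant under permutations.

**Proposition A.2 (Steering).** *Let $C_1$ be large enough, $\tau\ge1$ and $M\ge Cp^5\tau$. There is a law $\mathsf Q$ with $\mathsf Q(A)\ge1/2$ such that, for all $I$ and $G$,*
$$\mathsf Q\big((s_i)_{i\in I}\in G\big)\le e^{|I|}\,\mathsf P^{\otimes I}(G)^{1-1/p}.\tag{A.4}$$
*The same holds, with the same constants, when $\mu_0$ is replaced by any $\mu_s$.*

To prove the theorem, reserve two disjoint pools of $N_1=\lceil CMp\log M\rceil$ particles and use them in alternate epochs. Let $S_j$ be the first $M$-subset of the current pool whose error stays below $\varepsilon$ throughout epoch $j$. If there is none, say that the epoch *fails* and take a fixed subset of that pool. By the two propositions, epoch 1 fails with probability at most $2e^{-p}$. This settles the case $K=1$.

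Now condition on the initial points, all noise before epoch $j$, and the current pool's noise during epoch $j$. These determine $S_j$ and $\bar\mu_t$ throughout epoch $j$. Suppose that epoch $j$ does not fail and that all particles start it in the ball of radius $R$. During this epoch, the members of the other pool move independently in the deterministic field $b[\bar\mu_t]$.

Let $\nu$ be the law at time $jH$ of a chain started from $\mu_{(j-1)H}$ and driven by the force
$$b[\mu_t]+\big[b[\bar\mu_t]-b[\mu_t]\big]_\alpha.$$
At each point this force is a convex combination of $b[\mu_t]$ and $b[\bar\mu_t]$, so it is bounded by $C_b$. By (3) and $C\varepsilon\le\alpha$, it equals $b[\bar\mu_t]$ on the ball of radius $R$. Removing the projection therefore changes $\nu$ by at most $e^{-2p}$ in total variation.

By Lemma A.4(a) and $\tau\ge C\Lambda$, starting instead from any point of that ball changes the final law by at most $CR\kappa^{\tau/2}\le e^{-2p}$. Thus the other pool's seeds for epoch $j+1$ are within total variation $2Ne^{-2p}$ of independent samples from $\mathsf P'=\nu\otimes\mathcal N(0,I)^{\otimes H}$.

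The chain defining $\nu$ becomes the mean-field chain when its noise is shifted by $\sqrt{\gamma/(2\sigma)}$ times the projected term. The squared shifts sum to at most $\tau\eta^2/2$. So (A.2) and data processing give
$$\int(d\mu_{jH}/d\nu)^p\,d\nu\le e^{p^2\tau\eta^2/4}\le e.$$
For $\mathsf P=\mu_{jH}\otimes\mathcal N(0,I)^{\otimes H}$, Hölder's inequality now gives $\mathsf P^{\otimes I}(G)\le e^{|I|}\,\mathsf P'^{\otimes I}(G)^{1-1/p}$. Combined with (A.4), this is (A.3) for $\mathsf P'$.

Epoch $j+1$ therefore fails with conditional probability at most $2e^{-p}+2Ne^{-2p}$. All $N$ original seeds are confined except with probability $Ne^{-2p}$. A union bound over the first failing epoch completes the proof. ∎

### A.2 Proof of Proposition A.1

Fix $h>0$. For all large $D$, we can partition $\Omega$ into $D$ cells of mass $1/D$ so that cells of total mass at least $1-h$ have diameter at most $h$. To do so, cover most of the mass by finitely many disjoint sets of small diameter, cut each into cells, and pool and cut the leftovers.

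Let $A'$ be the union of those products of $M$ distinct cells that lie in $A$. Since $A$ is open, $\mathsf P^{\otimes M}(A\setminus A')\to0$ as $h\to0$ and $D\to\infty$. By (A.3), we may assume $\mathsf Q(A')>1/4$. Let $\mathcal U$ be the increasing family of sets of cells generated by these products.

We claim that $\mathcal U$ is not $(\lambda/D)$-small for $\lambda=25e^6M$. Otherwise, take a family $\mathcal G$ as in the definition. It has no empty member, and it has at most $(D/\lambda)^m$ members of size $m$. The set of $m$-tuples whose cells form such a member has $\mathsf P^{\otimes m}$-measure at most $m!\,\lambda^{-m}$. Every tuple in $A'$ has a subtuple of this kind. Since $\lambda^{1-2/p}\ge5e^2M$, we obtain
$$\mathsf Q(A')\le\sum_{m=1}^M\binom Mm e^{2m}\big(m!\,\lambda^{-m}\big)^{1-2/p}\le\sum_{m\ge1}5^{-m}=\frac14,$$
a contradiction.

Draw a Poisson number of samples with mean $\lambda'=2K_0\lambda\log M$. For large $D$, the cells are hit independently, each with probability at least $\lambda'/(2D)$. By Theorem 2.1, the samples contain a tuple in $A$ with probability at least $1/2$. By Markov's inequality, $\lceil4\lambda'\rceil$ samples do so with probability at least $1/4$. Splitting the $N_1$ samples into groups of this size proves the proposition. ∎

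### A.3 Proof of Proposition A.2

The proof uses only the sub-Gaussian constant of $\mu_0$, so the last assertion follows from the rest. Put $t_a=an$ and $B=\lceil H/n\rceil$, so that $B+1\le3\tau$. We construct seeds with $Bn\le3H$ steps and discard the extra noise.

Stage $0$ generates the initial points. Stage $j\in\{1,\dots,B\}$ generates the noise of block $j$, which runs from $t_{j-1}$ to $t_j$. Let $P_{s,t}$ be the transition operators of (1), and define the predictions
$$\nu^{-1}_t=\mu_t,\qquad\nu^j_t=\hat\mu_{t_j}P_{t_j,t}\quad(t\ge t_j).$$

**Step 1: Features of a path.** For a path $y_0,\dots,y_n$, let $\Gamma(y)\in\mathcal H^{2n}$ list $\phi(y_0)$ and the increments of $\phi(y_t)$ over all dyadic subintervals of $[0,n]$. Each $[0,t]$ is a union of at most $J+1$ such intervals. Hence, for $f\in\mathcal H$,
$$f(y_t)=\langle\Gamma(y),v_{f,t}\rangle\qquad\text{with}\qquad\|v_{f,t}\|\le C\sqrt p\,\|f\|_{\mathcal H},\tag{A.5}$$
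where $v_{f,t}$ does not depend on $y$.

Suppose the mean-field chain starts a block at $x$. By (A.1), within that block $\|Y_t-Y_s\|_{L^q}\le C\sqrt{\gamma(t-s)}\,(|x|+\sqrt q)$ for $q\ge2$. Summing squares over each dyadic level, and then over levels, gives
$$\|\Gamma(Y)\|_{L^q}\le C\sqrt p\,(|x|+\sqrt q).\tag{A.6}$$

**Step 2: Balancing.** At stage $j\ge1$, condition on the earlier stages. Let $Y^i$ be a chain with transitions $P_{s,t}$ started at $X^i_{t_{j-1}}$, and let $z_i=(\tilde\xi^i_t)_t$ be its noise in block $j$. At stage $0$, let $Y^i$ start from $z_i\sim\mu_0$. Write $\Gamma_a^i$ for the feature of $Y^i$ on block $a$. With $\kappa$ from Lemma A.4, define
$$\Phi_i(z_i)=\Big(\kappa^{-(a-j)/2}\big(\mathbb E[\Gamma^i_a\mid z_i]-\mathbb E\,\Gamma^i_a\big)\Big)_{\max\{j,1\}\le a\le B},$$
$$\Delta^j_t=\frac1M\sum_i\big(\mathrm{Law}(Y^i_t\mid z_i)-\mathrm{Law}(Y^i_t)\big).$$
The expectations and laws in these definitions refer to the untilted chain.

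Suppose that $j=0$ or that all $|X^i_{t_{j-1}}|\le R$. The component $a=j$ has $L^p$ norm at most $Cp$ by (A.6). For $a>j$, we have $\mathbb E[\Gamma^i_a\mid z_i]=P_{t_j,t_{a-1}}g(Y^i_{t_j})$ for a function satisfying $\|g(x)\|\le C\sqrt p\,(1+|x|)$. By Lemma A.4(a), its centered $L^p$ norm is at most $Cp\,\kappa^{a-j}$. Thus $\|\Phi_i\|_{L^p}\le Cp$.

In this case, draw $z_1,\dots,z_M$ by Lemma A.3 with parameter $\eta$. Otherwise draw them without any tilt. In the first case, (A.5) shows that for each fixed $f\in\mathcal H$ and $t\in[t_{a-1},t_a]$,
$$|\Delta^j_t(f)|\le\kappa^{(a-j)/2}\varepsilon_0\|f\|_{\mathcal H},\qquad\varepsilon_0=Cp^{7/2}\sqrt\tau/M,$$
except with conditional probability $6M^2e^{-p}$.

Let $h=1/(MT)$. Apply this bound to $\mathcal F$ and to the coordinates of $\nabla_1q_2(x,\cdot)$, for $x$ in an $h$-net of the ball of radius $r$. The net needs at most $(3r/h)^d$ points, and passing to the whole ball costs $Ch$. By Fubini's theorem and Markov's inequality, the bound also holds for $q_1(u,\cdot)$ outside a set of $\rho$-measure $h^2$, except with probability $6M^2e^{-p}/h^2$. For large $C_0$, a union bound gives
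$$\|\Delta^j_t\|_*\le C\kappa^{(a-j)/2}\varepsilon_0+Ch\qquad\text{for all }a\ge\max\{j,1\},\ t\in[t_{a-1},t_a],\tag{A.7}$$
except with conditional probability $1/(4(B+1))$.

**Step 3: Cancelling the feedback.** At stage $0$, set $X^i_0=z_i$. In block $j$, define the actual noise of $X^i$ by
$$\xi^i_t=\tilde\xi^i_t+\sqrt{\gamma/(2\sigma)}\,\Big[b[\nu^{j-1}_t](Y^i_t)-b[\mu_t](Y^i_t)\Big]_\alpha.\tag{A.8}$$
This is a triangular bijection from $\tilde\xi^i$ to $\xi^i$, and it completes the definition of $\mathsf Q$.

Written in terms of $\xi^i$, the path $Y^i$ moves under a convex combination of $b[\mu_t]$ and $b[\nu_t^{j-1}]$. When the projection is inactive, this force is exactly $b[\nu^{j-1}_t]$.

**Step 4: Proof of (A.4).** Order the pieces of the seeds by stage and then by particle. Let $g_{j,i}$ be the conditional density of piece $(j,i)$, given the earlier pieces, relative to its law under $\mathsf P$.

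The squared shifts in (A.8) sum to at most $\eta^2$ over a block. So $g_{j,i}$ is a factor in $[1-\eta,1+\eta]$ times a density of the form (A.2) with $a=\eta$. In particular, $u=\log g_{j,i}$ satisfies $|u|\le3\eta+|Z|$. Using
$$e^{pu}\le1+p(e^u-1)+p^2u^2e^{p|u|},$$
together with $\int g_{j,i}=1$ and $p\eta\le1$, we get, for small $c_0$,
$$\int g_{j,i}^p\le1+Cp^2\eta^2\le e^{1/(B+1)}.$$

Let $\mathsf Q_I$ be obtained from $\mathsf Q$ by replacing $g_{j,i}$ with $1$ whenever $i\in I$. Under $\mathsf Q_I$, the seeds indexed by $I$ have law $\mathsf P^{\otimes I}$. Also $d\mathsf Q/d\mathsf Q_I=\prod_j\prod_{i\in I}g_{j,i}$, whose $p$-th moment under $\mathsf Q_I$ is at most $e^{|I|}$ by successive conditioning. Hölder's inequality gives (A.4).

**Step 5: Proof that $\mathsf Q(A)\ge1/2$.** By (A.4) with $|I|=1$, all seeds are confined except with $\mathsf Q$-probability $Me^{1-p}\le1/4$. On this event every $X^i$ stays in the ball of radius $R$. So does each $Y^i$ during its own block, by Step 3. Hence, with probability at least $1/2$, all seeds are confined and (A.7) holds at every stage. We work on this event.

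Let $D_j$ be the maximum of $|X^i_t-Y^i_t|$ over particles $i$ and times $t$ in block $j$, and set $D_0=0$. We prove by induction that $D_j\le C_2\varepsilon_0$.

Let $t\in[t_{j-1},t_j]$ and $1\le l<j$. With the paths $Y^i$ of stage $l$,
$$\nu^l_t-\nu^{l-1}_t=\Delta^l_t+\frac1M\sum_i\big(\delta_{X^i_{t_l}}-\delta_{Y^i_{t_l}}\big)P_{t_l,t}.$$
For $l=0$ the same identity holds without the second term. By Lemma A.4(b), that term has seminorm at most $CR\kappa^{j-l}D_l$. Summing over $l$, and using (A.7) and the induction hypothesis, gives
$$\|\nu^{j-1}_t-\mu_t\|_*\le C(1+C_2)\sqrt p\,\varepsilon_0.\tag{A.9}$$
By (3) and $M\ge Cp^5\tau$, the projection in (A.8) is therefore inactive throughout block $j$.

Thus $X^i$ and $Y^i$ have the same starting point and the same noise, and their forces are $b[\hat\mu_t]$ and $b[\nu^{j-1}_t]$. We compare them as in Sznitman (1991). The empirical measure of the $Y^i_t$ is $\nu^{j-1}_t+\Delta^j_t$, so
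$$\big|b[\hat\mu_t](X^i_t)-b[\nu^{j-1}_t](Y^i_t)\big|\le C\max_{i'}|X^{i'}_t-Y^{i'}_t|+C\varepsilon_0.$$
The constants here do not involve $C_2$. Since $\gamma n<2$, Grönwall's inequality gives $D_j\le C_2\varepsilon_0$ for a fixed $C_2$. This closes the induction.

Finally, $\|\hat\mu_t-\nu^{j-1}_t\|_*\le CD_j+\|\Delta^j_t\|_*\le C\varepsilon_0$. Adding (A.9) gives $\|\hat\mu_t-\mu_t\|_*<\varepsilon$ for large $C_1$. ∎

### A.4 Proof of Theorem 3.4

Fix $l$, write $\omega=\omega_l$, and let $V_t=|\int e^{\mathrm i\omega x}\,d(\bar\mu_t-\mu_t)|^2$. Parseval's identity on $[-1,1]$ gives
$$\mathcal E_t^2\ge V_t/(2l^4\omega^2).\tag{A.10}$$
Suppose $\gamma\omega^2\le1$, and let $m=\lceil1/(\gamma\omega^2)\rceil$, so that $\omega^{-2}\le\gamma m\le2\omega^{-2}$.

We claim that there are constants $l_0$ and $c_1>0$ with the following property. If $l\ge l_0$, and the coreset is determined by time $s$ and unchanged through time $s+m$, then
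$$\mathbb P\big(V_{s+m}\ge c_1/M\mid\text{history up to time }s\big)\ge c_1.\tag{A.11}$$

To prove this, condition on the history. Let $\nu_t$ be the nonlinear flow (1) started from $\bar\mu_s$. Run independent chains $Y^i$ from the coreset's positions in the field $b[\nu_t]$. Their average law is $\nu_t$, so their empirical measure $\hat\nu_t$ satisfies $\mathbb E\|(\hat\nu_t-\nu_t)(\phi)\|^2\le C/M$. The relative entropy of their paths with respect to the true coreset paths is
$$\frac{\gamma}{4\sigma}\sum_{t=s}^{s+m-1}\sum_i\mathbb E\big|b[\hat\nu_t](Y^i_t)-b[\nu_t](Y^i_t)\big|^2\le C\gamma m\le\frac{C}{\omega^2}.$$

For large $l_0$, each $Y^i_{s+m}$ is the sum of a constant, a Gaussian of variance at least $\sigma/\omega^2$, and a term bounded by $2C_b/\omega^2$. Hence
$$|\mathbb E\,e^{\mathrm i\omega Y^i_{s+m}}|\le e^{-\sigma/2}+2C_b/\omega\le1-c.$$
Let $W=M\int e^{\mathrm i\omega x}\,d(\hat\nu_{s+m}-\mu_{s+m})$. By independence, $\mathbb E|W|^2\ge|\mathbb EW|^2+cM$ and $\mathbb E|W|^4\le C(|\mathbb EW|^4+M^2)$. The Paley–Zygmund inequality gives $\mathbb P(|W|^2\ge c_1M)\ge2c_1$. After enlarging $l_0$, Pinsker's inequality gives (A.11).

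Part (i) follows by taking $l=l_0$, since then $m\le1/\gamma$.

For part (ii), let $E=M\log(eN/M)$. Then $M\le E\le N$, and there are at most $e^{KE}$ schedules. Take the least $l\ge l_0$ with $\tau\omega_l^2\ge32E/c_1$. Then
$$\omega^2\le C\max\{1,E/\tau\},\qquad l\le C\log(2N),\tag{A.12}$$
and the hypotheses on $\gamma$ and $H$ give $\gamma\omega^2\le1$. Put $L=\lfloor H/m\rfloor-1$, so that $L\ge H/(2m)\ge\tau\omega^2/4$.

Fix a deterministic schedule. For $0\le a<m$, let $\Sigma_a$ count the times
$$t=(j-1)H+a+um,\qquad1\le j\le K,\quad1\le u\le L,$$
at which $V_t\ge c_1/M$. Successive use of (A.11) gives $\mathbb E\,e^{-\Sigma_a}\le e^{-c_1KL/2}$. By Jensen's inequality, the average $\bar\Sigma$ of the $\Sigma_a$ satisfies the same bound. Therefore
$$\mathbb P(\bar\Sigma\le c_1KL/4)\le e^{-c_1KL/4}\le e^{-2KE}.$$

Take a union bound over schedules. With probability at least $1-e^{-KE}$, every schedule has $V_t\ge c_1/M$ for at least $c_1KLm/4\ge c_1T/8$ iterations. Substituting (A.12) into (A.10) proves part (ii). ∎

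### A.5 Auxiliary Lemmas

**Lemma A.3 (Balancing with a small tilt).** *Let $p\ge\max\{2,\log M\}$ and $0<\eta\le1/2$. For $i\le M$, let $\Pi_i$ be a probability measure, and let $\Phi_i$ be a map into a separable Hilbert space with mean zero and $L^p$ norm at most $D$ under $\Pi_i$. One can generate $z_1,\dots,z_M$ in order, each with conditional density in $[1-\eta,1+\eta]$ relative to $\Pi_i$, so that for every fixed $v$,*
$$\mathbb P\Big(\Big|\sum_i\langle\Phi_i(z_i),v\rangle\Big|>CDp\|v\|/\eta\Big)\le6M^2e^{-p}.$$

*Proof.* Set $\Phi_i$ to zero where its norm exceeds $e^2D$. Under any admissible tilt, this affects some sample with probability at most $2Me^{-2p}$. It moves each mean by at most $De^{-p}\le D/M$. After recentering and dividing by $9D$, we may therefore assume $\|\Phi_i\|\le1$.

Let $\beta=\eta^2/(80p)$ and $w_i=\sum_{l\le i}\Phi_l(z_l)$. Draw $z_i$ with density
$$1-\int\big[\beta\langle w_{i-1},\Phi_i(z)-\Phi_i(z')\rangle\big]_\eta\,\Pi_i(dz').$$
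This integrates to one by antisymmetry. Let $A_i\preceq I$ be the covariance operator of $\Phi_i$ under $\Pi_i$. Let $\chi_i$ be the $\Pi_i^{\otimes2}$-measure of the pairs $(z,z')$ at which the projection is active. Then
$$w_i=(I-\beta A_i)w_{i-1}+d_i+e_i,$$
where $d_i$ is $\Phi_i(z_i)$ minus its conditional mean, and $\|e_i\|\le2\beta M\chi_i\le M\chi_i$. Write $w_i=w_i'+w_i''$ for the parts of this recursion driven by the $d_l$ and by the $e_l$. Then $\|w_i''\|\le M\sum_{l\le i}\chi_l$.

Fix $m\le M$ and $\|v\|\le1$. Define deterministic vectors $v_m=v$ and $v_{i-1}=(I-\beta A_i)v_i$. We have
$$\langle w'_m,v\rangle=\sum_{i\le m}\langle d_i,v_i\rangle,\qquad\beta\langle v_i,A_iv_i\rangle\le\|v_i\|^2-\|v_{i-1}\|^2.$$
This martingale has increments at most $2$ and total conditional variance at most $2/\beta$. With $x=\eta/(4\beta)=20p/\eta$, the inequality of Freedman (1975) gives
$$\mathbb P(|\langle w'_m,v\rangle|>x)\le2\exp\Big(-\frac{x^2}{4/\beta+4x}\Big)\le2e^{-p}.\tag{A.13}$$

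Let $\chi_i'$ be the measure of the pairs with $|\langle w'_{i-1},\Phi_i(z)-\Phi_i(z')\rangle|>2x$. By (A.13), $\mathbb E\chi'_i\le2e^{-p}$. Hence $M\sum_i\chi_i'\le1$ except with probability $2M^2e^{-p}$.

If $\|w''_{i-1}\|\le1$, then $\chi_i\le\chi'_i$, because the projection is active only when the inner product exceeds $4x$ in absolute value. On the event above, induction therefore gives $\|w''_M\|\le1$. Applying (A.13) with $m=M$ finishes the proof. ∎

**Lemma A.4 (Mixing in a prescribed field).** *Let $P_{s,t}$ be the transition operators of (1) with $(\mu_t)$ replaced by any deterministic sequence of laws. There is a constant $\kappa\in(0,1)$ such that the following hold for all integers $m\ge0$ with $t-s\ge mn$.*

*(a) If $g$ takes values in a separable Hilbert space and $\|g(x)\|\le1+|x|$, then*
$$\|P_{s,t}g(x)-P_{s,t}g(y)\|\le C\kappa^m(1+|x|+|y|).$$

*(b) If $\|f\|_{\mathcal H}\le1$, then*
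$$|P_{s,t}f(x)-P_{s,t}f(y)|\le C\kappa^m(1+|x|+|y|)\,|x-y|.$$

*Proof.* Let $\Pi_x$ be the law after $n$ steps from $x$. We first use a coupling in the manner of Arnaudon et al. (2006). If $Y$ starts at $x$, then $Y_l+(1-l/n)(y-x)$ starts at $y$ and ends at $Y_n$. Its Gaussian transition means differ from those of the chain by at most $C\gamma|x-y|$. The chain rule and data processing give
$$\mathrm{KL}(\Pi_x\,\|\,\Pi_y)\le C|x-y|^2.\tag{A.14}$$

For (a), we follow Hairer and Mattingly (2011). By (A.1), $\Pi_x(|\cdot|)\le a|x|+C_*$ with $a=e^{-\zeta}$. Put $u=|x|+|y|$ and $u_0=4C_*/(1-a)$. For $u\le u_0$, (A.14) and the Bretagnolle–Huber inequality give $\mathrm{TV}(\Pi_x,\Pi_y)\le1-c_*$.

Let $\beta=c_*/(2C_*)$ and $\mathsf d(x,y)=\mathbb 1_{x\ne y}(2+\beta|x|+\beta|y|)$. Under a maximal coupling of $\Pi_x$ and $\Pi_y$, the mean of $\mathsf d$ is at most
$$2-c_*+a\beta u\quad\text{if }u\le u_0,\qquad\qquad2+\tfrac{1+a}{2}\beta u\quad\text{if }u>u_0.$$
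Both bounds are at most $\kappa(2+\beta u)$ for some constant $\kappa<1$. So each block contracts the $\mathsf d$-Lipschitz seminorm by the factor $\kappa$. Apply this $m$ times to $P_{s+mn,t}g$, whose norm at $x$ is at most $C(1+|x|)$.

For (b), note that $f$ is bounded and Lipschitz. If $t-s<n$, use synchronous coupling. Otherwise, put $g=P_{s+n,t}f-P_{s+n,t}f(0)$. Part (a) gives $|g(z)|\le C\kappa^m(1+|z|)$. By the Cauchy–Schwarz inequality and the comparison of Hellinger distance with relative entropy,
$$|\Pi_x(g)-\Pi_y(g)|^2\le2\big(\Pi_x(g^2)+\Pi_y(g^2)\big)\,\mathrm{KL}(\Pi_x\,\|\,\Pi_y).$$
The claim follows from (A.1) and (A.14). ∎
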